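# Binary $k$-anonymity with $w$ Ones per Row Has Approximation Threshold $(1-1/w+o(1))\ln k$ for Large Fixed $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A table is made $k$-anonymous by grouping its rows into clusters of at least $k$ rows and suppressing the entries on which a cluster disagrees. Minimizing the number of suppressed entries is APX-hard for binary tables and for tables with few columns. We study a class that has features of both: binary tables with at most $w$ ones per row, such as the one-hot encodings of tables with $w$ columns. For every fixed $w\ge2$ and every sufficiently large fixed $k$, we prove that the problem (i) is NP-hard to approximate within $(1-1/w)\ln k-O(\ln\ln k)$, even on one-hot encodings with distinct rows, and (ii) can be approximated in polynomial time within $(1-1/w)\ln k+O(w^2)$. Unless P = NP, this determines to first order how much each further attribute raises the best approximation factor. The same bounds hold for tables with $w$ columns when entries are generalized to sets of values, at unit cost per added value.

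## 1 Introduction

A record that is released without a name can often be identified from its other attributes. The $k$-anonymity model [25] guards against this by hiding entries until every record coincides with at least $k-1$ others. Hidden entries are lost to the analyst, so one wants to hide as few as possible.

This problem is NP-hard [19]. It has an $O(k)$-approximation [1] and, for fixed $k$, polynomial-time $O(\log k)$-approximations [14, 23]. Bonizzoni, Della Vedova and Dondi [9] gave the first inapproximability results: the problem is APX-hard for binary tables with $k=3$, and for tables with 8 columns and $k=4$. Later work reduced the number of columns to three [6, 10], with the explicit factor $6238/6237$ in [10]. Blocki and Williams [8] proved NP-hardness for binary rows with only two ones. All the published inapproximability factors that we know for these restrictions are constants close to 1.

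We ask how large the factors in [9] can be made. With $m$ columns there is an $m$-approximation for every $k$ [17], and a binary table with a fixed number of columns can be anonymized optimally in polynomial time [10]. There is, however, another natural way for a table to be binary and to have few attributes. The *one-hot encoding* of a table with $w$ columns has one binary column for each value of each attribute, and hence $w$ ones in each row. Sparse binary rows also represent short market baskets and query sessions [20]. The binary tables constructed in [9] are themselves of this kind, with at most 14 ones per row.

In this paper we determine the approximability of such tables. For fixed $w\ge 2$ and large fixed $k$ we prove:

(i) NP-hardness of approximation within $(1-1/w)\ln k-O(\ln\ln k)$ (Theorem 11);

(ii) a polynomial-time approximation within $(1-1/w)\ln k+O(w^2)$ (Theorem 15).

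Thus, unless P = NP, the hardness factor for tables as sparse as those of [9] can be raised to $(13/14-o(1))\ln k$, and the constant $13/14$ is optimal. For one-hot encodings of 8-column tables the constant is $7/8$. Adding a fixed number of unrestricted binary columns does not change the constant, and for $w\le1$ and fixed $k$ the problem is polynomial. Our bounds are asymptotic in $k$. They do not improve the known constants for $k=3$ or $k=4$.

The logarithm comes from Set Cover, and our reduction follows the outline of Lund and Yannakakis [18], Feige [12] and Trevisan [26]. Their instances cannot be used directly, since in $k$-anonymity every large enough set of rows is a legal cluster. To reach the constant $1-1/w$, the intended clusters must be almost as dense as complete $w$-dimensional grids, and their overlaps must create no other useful cluster. We obtain such tables by applying a lifting operation $w$ times, once for each attribute. The operation uses Otto's finite groups without short coset cycles [21, 22], combined with perfect hashing to keep the size polynomial.

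For $w=2$ the problem is close to SONET edge partitioning [15] and traffic grooming. For the latter, APX-hardness [4] and logarithmic approximations [13] are known. Our algorithm is a derandomized LP rounding with a truncated version of the harmonic potential used for Set Cover [11].

Section 2 fixes the notation. Section 3 develops the lifting operation, Section 4 proves the lower bound, and Section 5 gives the matching algorithm.

## 2 Preliminary Definitions

A table $R$ is a multiset of binary rows. We call the columns *vertices* and identify a row with the set of vertices where it has a 1. For a set $C$ of rows, $V(C)$ is the union of its rows, and $s(C)$ is the number of columns that are not constant on $C$. The *cost* of $C$ is $c(C)=|C|\,s(C)$. The cost of a partition of $R$ is the sum of the costs of its clusters.

**Problem 1.** $k$-ABP$(w,b)$.
**Input:** a binary table $R$ with at least $k$ rows and with $b$ designated columns, such that each row has at most $w$ ones outside the designated columns.
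**Output:** a partition of $R$ into clusters of at least $k$ rows.
**Goal:** to minimize the cost of the partition.

Throughout, $k$, $w$ and $b$ are constants, and $k$-ABP$(w)$ stands for $k$-ABP$(w,0)$. A vertex of $V(C)$ is constant on $C$ only if it belongs to every row of $C$. Hence

$$|V(C)|-(w+b)\le s(C)\le |V(C)|. \tag{1}$$

A row of $C$ is determined by its ones in the non-constant columns, so

$$C\text{ has at most }2^b(s(C)+1)^w\text{ distinct rows.} \tag{2}$$

Splitting a cluster never increases the cost, which gives the following fact.

**Proposition 1** ([1]). *Any solution can be turned in polynomial time into one of no larger cost whose clusters have between $k$ and $2k-1$ rows.*

We reduce from Label Cover. An instance consists of:

- a bipartite graph with sides $U$ and $W$, where the nodes of $U$ have degree $D'$ and those of $W$ have degree $D$;
- label sets $\Sigma'$ for $U$ and $\Sigma$ for $W$;
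- a map $\pi_{uv}:\Sigma'\to\Sigma$ for each edge $uv$.

A labeling $a:U\to\Sigma'$, $\lambda:W\to\Sigma$ *satisfies* $uv$ if $\pi_{uv}(a(u))=\lambda(v)$. The next statement is the PCP theorem [5] with parallel repetition [24], applied to the regular formulas of [12].

**Proposition 2.** *There is a constant $\gamma$ such that, for every fixed $0<\varepsilon\le1/2$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which no labeling satisfies more than a fraction $\varepsilon$ of them. The numbers $D$, $D'$, $|\Sigma|$, $|\Sigma'|$ depend only on $\varepsilon$ and lie between $2$ and $\varepsilon^{-\gamma}$.*

We also use Janson's inequality [2, Chapter 8]. Suppose that each event $A_x$ states that a given set of independent binary variables all equal 1. Let $\mu=\sum_x\Pr[A_x]$. Let $\Delta$ be the sum of $\Pr[A_x\wedge A_{x'}]$ over the ordered pairs $x\ne x'$ whose sets of variables meet. Then the probability that no $A_x$ occurs is at most $e^{-\mu+\Delta/2}$.

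## 3 Acyclic Groups and Lifts

A lift takes many copies of a table and marks the rows of each copy with a new vertex. It then glues the copies together, $q$ at a time, along prescribed sets of vertices. We need the gluing to look like a tree to every small cluster.

The pattern of the gluing comes from a group. The following lemma is a variant of Otto's construction [21, 22], with generators of order $q$ in place of involutions. Its proof uses his method of letting the group act on chains of cosets.

**Lemma 3.** *For all $q\ge2$, $N\ge4$ and every finite set $E$, there is a finite group $G$ generated by $E$, with every generator of order $q$, such that the subgroups $G_\alpha=\langle\alpha\rangle$, $\alpha\subseteq E$, satisfy the following.*

*(a) Every bijection $\alpha\to\beta$ extends to an isomorphism $G_\alpha\to G_\beta$.*

*(b) $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$.*

*(c) There are no left cosets $X_1,\dots,X_n$ of subgroups $G_{\alpha_1},\dots,G_{\alpha_n}$, with $4\le n\le N$, such that for $i\ne j$ the cosets $X_i$ and $X_j$ meet exactly when $i$ and $j$ are cyclically consecutive.*

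*Proof.* Let $F_\alpha$ be the free group on $\alpha$. All actions are right actions. We define normal subgroups $R_\alpha$ of finite index in $F_\alpha$ by induction on $|\alpha|$. Let $R_\emptyset$ be trivial and let $R_{\{e\}}=\langle e^q\rangle$. For $|\alpha|\ge2$, call an action of $F_\alpha$ *admissible* if

- it has at most $N\max_{\beta\subsetneq\alpha}|F_\beta/R_\beta|$ points, and
- $R_\beta$ acts trivially for every $\beta\subsetneq\alpha$.

Let $R_\alpha$ consist of the words that act trivially in all admissible actions. There are finitely many such actions up to isomorphism, so the index is finite. Clearly $R_\beta\subseteq R_\alpha$ for $\beta\subseteq\alpha$. Put $G=F_E/R_E$.

Let $\rho_\beta$ be the homomorphism that deletes the letters outside $\beta$. We show by induction on $|\alpha|$ that $\rho_\beta(R_\alpha)\subseteq R_{\alpha\cap\beta}$ for all $\beta$. It suffices to treat $\beta\subsetneq\alpha$ with $|\alpha|\ge2$. Let $F_\alpha$ act on $F_\beta/R_\beta$ by right multiplication through $\rho_\beta$. For $\alpha'\subsetneq\alpha$, induction gives $\rho_\beta(R_{\alpha'})\subseteq R_\beta$, so this action is admissible. Hence $R_\alpha$ acts trivially, as claimed.

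It follows that $R_E\cap F_\beta=R_\beta$, so $G_\beta\cong F_\beta/R_\beta$. In particular the generators have order $q$. Statement (a) holds because the definition of $R_\beta$ is invariant under renaming letters. Moreover, $\rho_\beta$ induces a map on $G$. If $h\in G_\alpha\cap G_\beta$, then $h=\rho_\beta(h)\in G_{\alpha\cap\beta}$, which proves (b).

Suppose that $X_1,\dots,X_n$ violate (c). Take disjoint copies $\Omega_i$ of the $X_i$. For $1\le i<n$, identify the two copies of each element of $X_i\cap X_{i+1}$. Call the resulting set $\Omega$. Since $X_{i-1}\cap X_{i+1}=\emptyset$, the sets $\Omega_i$ and $\Omega_j$ remain disjoint for $|i-j|\ge2$. In particular $\Omega_1\cap\Omega_n=\emptyset$.

Let a letter $e$ act by right multiplication on each $\Omega_i$ with $e\in\alpha_i$, and let it fix all other points. This is well defined because $X_i\cap X_{i+1}$ is a coset of $G_{\alpha_i\cap\alpha_{i+1}}$. Since $e^q$ acts trivially, $e$ acts as a permutation.

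We show by induction on $|\beta|$ that $R_\beta$ acts trivially on $\Omega$. Let $|\beta|\ge2$ and let $O$ be an orbit of $F_\beta$. If $O$ meets some $\Omega_i$ with $\beta\subseteq\alpha_i$, then $O$ is a coset of $G_\beta$ in $\Omega_i$, and $R_\beta$ acts trivially on it.

Otherwise, cut each $\Omega_i$ into left cosets of $G_{\beta\cap\alpha_i}$, called *pieces*. By (b), two points of a piece of $\Omega_i$ that both lie in $\Omega_{i+1}$ lie in the same piece of $\Omega_{i+1}$. The same holds for $\Omega_{i-1}$. So a piece meets at most one piece on either side, and $O$ is a union of pieces, at most one from each $\Omega_i$. All of them have $\beta\cap\alpha_i\subsetneq\beta$. By this size bound and the induction hypothesis, the action of $F_\beta$ on $O$ is admissible. Hence $R_\beta$ acts trivially on $O$.

Taking $\beta=E$, we see that $G$ acts on $\Omega$. Choose $g_i\in X_i\cap X_{i+1}$ for $1\le i<n$, and $g_0=g_n\in X_n\cap X_1$. Let $h_i=g_{i-1}^{-1}g_i\in G_{\alpha_i}$. The product $h_1\cdots h_n$ is the identity of $G$. Yet it moves the copy of $g_0$ in $\Omega_1$ to its copy in $\Omega_n$, a contradiction. ∎

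**Lemma 4.** *Let $G$ be as in Lemma 3, let $P\subseteq G$ with $|P||E|\le N$, and let $g_0\in P$. Then $P$ can be ordered, starting with $g_0$, so that every $g\neq g_0$ has a letter $e$ with $g'^{-1}g\notin G_{E\setminus\{e\}}$ for all $g'$ preceding $g$.*

*Proof.* Form a graph on the pairs $(e,gG_{E\setminus\{e\}})$ with $e\in E$ and $g\in P$. Two pairs are adjacent when their cosets meet. The graph has at most $N$ nodes, so it is chordal by Lemma 3(c).

The $|E|$ pairs of an element $g$ form a clique. It is maximal because distinct pairs with the same letter are not adjacent. Distinct elements give distinct cliques, since $\bigcap_eG_{E\setminus\{e\}}$ is trivial.

The maximal cliques of a chordal graph can be arranged in a tree so that the cliques containing any given node form a subtree [7]. Root this tree at the clique of $g_0$ and list parents before children. Every other clique has a node outside its parent, and this node is in no earlier clique. Order $P$ accordingly, and let $e$ be the letter of such a node in the clique of $g$. ∎

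A *system* consists of a set of vertices, a set of distinct rows on these vertices, and an indexed family of *blocks*. Each block $B$ has a vertex set $V(B)$, and a row *lies in* $B$ if it is contained in $V(B)$. A system has *width* at most $f$ if each row and each block has at most $f$ vertices, and each vertex is in at most $f$ blocks.

**Definition 1 (Lift).** Let $H$ be a finite group with an element $a_B$ of order $q$ for each block $B$ of a system. For a vertex $y$, let $K_y=\langle a_B: y\in V(B)\rangle$. The corresponding *$q$-lift* is the following system.

- Its vertices are the elements of $H$, called *hubs*, and the pairs $(y,gK_y)$ with $g\in H$.
- For each row $x$ and each hub $g$, it has the row $x^g=\{g\}\cup\{(y,gK_y):y\in x\}$.
- For each block $B$ and each coset $\ell=g\langle a_B\rangle$, it has a block $(B,\ell)$ with vertex set $\ell\cup\{(y,gK_y):y\in V(B)\}$.

The last set does not depend on the choice of $g\in\ell$, because $a_B\in K_y$ for $y\in V(B)$. The row $x^g$ lies in $(B,\ell)$ exactly when $g\in\ell$ and $x$ lies in $B$. For a set $C$ of rows of the lift, write $C_g=\{x:x^g\in C\}$.

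The next lemma says that, in a small cluster, each hub accounts for one block. Every vertex that its rows use outside this block contributes separately to $|V(C)|$.

**Lemma 5.** *Fix $k$, $q\ge2$ and $f\ge1$. Given a system of width at most $f$, we can compute in polynomial time a $q$-lift with the following properties.*

*(a) $\langle a_B\rangle\cap\langle a_{B'}\rangle$ is trivial for $B\ne B'$.*

*(b) Let $C$ be a set of at most $2k$ rows of the lift, and let $B^*=(B_0,\ell_0)$ be a block of the lift. Then each hub $g\in V(C)$ can be given a block $S(g)$ of the original system, with $S(g)=B_0$ for $g\in\ell_0$, so that*

$$\sum_{g\in V(C)\cap H}|V(C_g)\setminus V(S(g))|\ \le\ |V(C)\setminus(H\cup V(B^*))|.$$

*Proof.* Color the blocks greedily with $f^2+1$ colors so that blocks sharing a vertex have different colors. Let $\tau=2kf^2+1$. By [3] we can compute $L$ maps from the blocks to $[\tau]$, with $L$ logarithmic in the number of blocks, such that every set of at most $\tau$ blocks is mapped injectively by one of them.

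Let $E=[f^2+1]\times[\tau]$. Let $h_l(B)\in E$ consist of the color of $B$ and its value under the $l$-th map. Take $G$ from Lemma 3 with $N=(2k+1)|E|$, and put

$$H=G^L,\qquad a_B=(h_1(B),\dots,h_L(B)).$$

The group $G$ has constant size, so $H$ has polynomial size. Property (a) follows from Lemma 3(b), applied in a coordinate where $h_l(B)\ne h_l(B')$.

Every $h_l$ is injective on the blocks containing a given vertex $y$. By Lemma 3(a), a word in the generators of $K_y$ that is trivial in one coordinate is trivial in all of them. Hence every coordinate projection $H\to G$ is injective on $K_y$.

For (b), let $\mathcal T$ consist of $B_0$ and the blocks that meet some $V(C_g)$. Then $|\mathcal T|\le\tau$. Choose $l$ such that $h_l$ is injective on $\mathcal T$, and let $p$ be the projection on coordinate $l$. Fix $g_0\in\ell_0$ and let $P=(V(C)\cap H)\cup\{g_0\}$.

Order $p(P)$ by Lemma 4, starting with $p(g_0)$. Order $P$ compatibly, with $g_0$ first. If $p(g)\ne p(g_0)$, let $e(g)$ be the letter that Lemma 4 gives to $p(g)$. If moreover $e(g)=h_l(B)$ for some $B\in\mathcal T$, put $S(g)=B$. In all other cases put $S(g)=B_0$.

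Suppose that $g\in\ell_0$ and $p(g)\ne p(g_0)$. Then $p(g_0)^{-1}p(g)$ is a power of $h_l(B_0)$, which forces $e(g)=h_l(B_0)$. So $S(g)=B_0$ for all $g\in P\cap\ell_0$. Next we claim:

$$\text{if $g'$ precedes $g$, $\ y\in V(C_g)$ and $g'K_y=gK_y$, then } y\in V(S(g)). \tag{3}$$

Indeed, $g'^{-1}g$ is a nontrivial element of $K_y$. Thus $p(g')\ne p(g)$, and $p(g')$ precedes $p(g)$. The element $p(g')^{-1}p(g)$ is generated by the letters $h_l(B)$ with $y\in V(B)$, so one of these letters is $e(g)$. All these blocks belong to $\mathcal T$, which proves (3).

Consider the vertices $(y,gK_y)$ with $y\in V(C_g)\setminus V(S(g))$. They belong to $V(C)\setminus H$, and by (3) different pairs $y,g$ give different vertices. None of them has the form $(y,g_0K_y)$ with $y\in V(B_0)$. For $g\ne g_0$ this follows from (3), and for $g=g_0$ it follows from $S(g_0)=B_0$. This proves (b). ∎

## 4 Inapproximability of $k$-ABP$(w)$

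The reduction has three steps. First, $w-1$ lifts produce a system of constant size whose blocks are grids of dimension $w-1$. Next, we group these grids at random and attach them to the nodes of a Label Cover instance. This gives a covering problem whose gap is the logarithm of the size of a grid. One more lift turns the size of a cover into the cost of a clustering.

Fix $w\ge2$, and let $k$ be sufficiently large in terms of $w$. Put $d=w-1$ and $\eta=1/\ln k$. Apply Proposition 2 with $\varepsilon=\eta^5/5$, and let $\sigma=|\Sigma|$. Define

$$Q=\lceil10\sigma\ln^2k\rceil,\qquad r=\left\lfloor\Big(\frac{\eta k}{w(D'Q)^2}\Big)^{1/w}\right\rfloor,\qquad T=d\ln r.$$

Since $D'Q\le(\ln k)^{O(1)}$, for large $k$ we have $r\ge2T$, $T\ge4$, and

$$w(D'Q)^2r^w\le\eta k,\qquad (1-1/w)\ln k-O(\ln\ln k)\le T\le\ln k. \tag{4}$$

The constant in the $O(\cdot)$ is absolute.

We call the blocks of the first system *grids*. For a grid $B$ and a vertex $y\in V(B)$, the *slab* $(B,y)$ is the set of rows that lie in $B$ and contain $y$.

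**Lemma 6.** *There is a system $\Gamma$, whose grids carry labels from $\Sigma$, with the following properties.*

*(a) The vertices are divided into $d$ types, and every row has one vertex of each type. A grid has $r$ vertices of each type, and all $r^d$ choices of one of its vertices per type are rows.*

*(b) Every row lies in exactly one grid of each label. At most one row lies in two given distinct grids.*

*(c) For every grid $B$ and every set $C$ of at most $2k$ rows, the rows of $C$ that do not lie in $B$ can be covered by at most $|V(C)\setminus V(B)|$ slabs.*

*Proof.* We use induction on $d$, keeping $r$ fixed. For $d=0$, take no vertices, one empty row, and one grid with empty vertex set for each label.

For the inductive step, take an $r$-lift given by Lemma 5. The hubs form the new type, and $(B,\ell)$ inherits the label of $B$. Property (a) and the first half of (b) follow from Definition 1. Now consider distinct grids $(B,\ell)$ and $(B',\ell')$. If $B=B'$, they share no hub. Otherwise they share at most one hub by Lemma 5(a), and $B$ and $B'$ share at most one row. This proves (b).

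For (c), apply Lemma 5(b) to $C$ and the given grid $B^*=(B_0,\ell_0)$. Let $g$ be a hub of $V(C)$. By induction, the rows of $C_g$ outside $S(g)$ are covered by at most $|V(C_g)\setminus V(S(g))|$ slabs. If $x$ is in the slab $(B,y)$, then $x^g$ is in the slab of the grid $(B,g\langle a_B\rangle)$ at the vertex $(y,gK_y)$. Over all $g$, this uses at most $|V(C)\setminus(H\cup V(B^*))|$ slabs.

There remain the rows $x^g$ with $x$ lying in $S(g)$. If $g\in\ell_0$, they lie in $B^*$. Otherwise they belong to the slab of $(S(g),g\langle a_{S(g)}\rangle)$ at $g$. This uses one more slab for each hub in $V(C)\setminus V(B^*)$. ∎

Since $d\ge1$, the rows of $C$ lying in $B$ are covered by the slabs of $B$ at the vertices of $V(C)\cap V(B)$. Together with (c), this shows that

$$\text{every set $C$ of at most $2k$ rows of $\Gamma$ is covered by at most $|V(C)|$ slabs.} \tag{5}$$

Consequently, a disjoint union of copies of $\Gamma$ again satisfies Lemma 6. Let $M$ be the number of grids of each label, so that $\Gamma$ has $Mr^d$ rows. By taking copies, we may assume that $J=M/D$ is an integer and that $(M+1)^\sigma\le e^{M/(72\sigma)}$.

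A *gadget* consists of $Q$ disjoint copies of $\Gamma$, called *layers*. In every layer, the $M$ grids of each label are numbered bijectively by the pairs $(i,j)\in[D]\times[J]$. The *part* $(\lambda,i,j)$ consists of the $Q$ grids with label $\lambda$ and number $(i,j)$, one from each layer. The $M$ parts of one label partition the rows of the gadget. We now show that a cover which does not concentrate on any label must be $T$ times larger.

**Lemma 7.** *The numberings can be chosen so that the following holds. Suppose that a family $\mathcal A$ of parts and a family $\mathcal Z$ of slabs together cover all rows of the gadget, and that $|\mathcal A|+|\mathcal Z|\le TM$. Then $\mathcal A$ contains more than $\eta M$ parts of some label.*

*Proof.* Choose all numberings uniformly and independently. Fix a set $\mathcal A$ of triples $(\lambda,i,j)$ and a family $\mathcal Z$ of slabs with $|\mathcal A|+|\mathcal Z|\le TM$. Let $\mathcal A$ have $p_\lambda M$ triples of label $\lambda$, and assume that $p_\lambda\le\eta$ for all $\lambda$. We bound the probability that $\mathcal A$ and $\mathcal Z$ cover a given layer.

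The slabs cover at most $TMr^{d-1}\le Mr^d/2$ rows. So the set $X$ of rows of the layer outside these slabs has at least $Mr^d/2$ elements. For each $\lambda$, the family $\mathcal A$ selects a uniformly random set of $p_\lambda M$ grids of label $\lambda$ in the layer.

Suppose instead that each grid of label $\lambda$ is selected independently with probability $p_\lambda$. We have $1-p\ge e^{-p-p^2}$ for $0\le p\le1/2$, and $\sum_\lambda p_\lambda\le T$. Hence a row lies in no selected grid with probability

$$\prod_\lambda(1-p_\lambda)\ \ge\ e^{-(1+\eta)T}\ \ge\ \frac1{e\,r^d}\ \ge\ \theta,\qquad\text{where }\theta=\frac1{2\sigma r^d}.$$

Mark each row independently with probability $\theta/\prod_\lambda(1-p_\lambda)$. For $x\in X$, let $A_x$ be the event that $x$ is marked and lies in no selected grid. Then $\mu=\theta|X|\ge M/(4\sigma)$.

A row shares a grid with at most $\sigma r^d$ other rows. By Lemma 6(b) it shares exactly one grid with each of them. If this grid has label $\lambda$, then $\Pr[A_x\wedge A_{x'}]=\theta^2/(1-p_\lambda)\le2\theta^2$. Therefore $\Delta\le2\sigma r^d\theta^2|X|=\mu$. By Janson's inequality, the selected grids cover $X$ with probability at most $e^{-M/(8\sigma)}$.

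The true distribution is obtained by conditioning on exactly $p_\lambda M$ selected grids for each $\lambda$. An integer mean of a binomial distribution is a mode, so this condition has probability at least $(M+1)^{-\sigma}$. Thus the layer is covered with probability at most $e^{-M/(9\sigma)}$. The layers are independent, so all of them are covered with probability at most

$$e^{-QM/(9\sigma)}\le e^{-(10/9)M\ln^2k}.$$

There are at most $2Q\sigma Mdr$ parts and slabs altogether. Hence the number of pairs $(\mathcal A,\mathcal Z)$ is at most $(2eQ\sigma dr)^{TM}$. As $2eQ\sigma dr\le Q^2wr\le k$, this is at most $e^{M\ln^2k}$. A union bound completes the proof. ∎

The gadget depends only on $k$ and $w$, so we fix one that satisfies Lemma 7.

We can now describe the reduction. Given a Label Cover instance, build a system $\Phi$ as follows. Its vertices and rows are those of disjoint copies $\Pi_v$ of the gadget, one for each $v\in W$. Number the neighbors $u$ of each $v$ bijectively by $i_v(u)\in[D]$. For each $u\in U$, $a\in\Sigma'$ and $j\in[J]$ there is a block $(u,a,j)$. Its vertices are those of the grids in the parts

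$$(\pi_{uv}(a),\,i_v(u),\,j)\ \text{ of }\ \Pi_v,\qquad v\text{ a neighbor of }u.$$

A block thus consists of one grid in each of $D'Q$ layers. It has $D'Qdr$ vertices, and exactly $m=D'Qr^d$ rows lie in it. The word *slab* continues to mean a slab of a grid.

The width of $\Phi$ is bounded in terms of $k$ and $w$. Let $R$ be the set of rows of the $k$-lift of $\Phi$ given by Lemma 5, and let $H$ be its set of hubs. The table $R$ is computed in polynomial time. Its rows are distinct, and each has one hub and one vertex of each of the other $d$ types. So $R$ is the one-hot encoding of a table with $w$ columns.

Put $Z=|H||U|J$. Since $D'|U|=D|W|$, the table has $|H||W|QMr^d=Zm$ rows.

**Lemma 8.** *If all edges of the Label Cover instance can be satisfied, then $R$ has a partition into clusters of exactly $k$ rows with $\sum_C|V(C)|\le(1+\eta)Z$.*

*Proof.* Let $a,\lambda$ satisfy all edges. In $\Pi_v$, the blocks $(u,a(u),j)$ use each part of label $\lambda(v)$ exactly once. So these $|U|J$ blocks partition the rows of $\Phi$, and their $Z/k$ lifts partition $R$.

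Each lifted block has $k$ hubs and $km$ rows. List its rows hub by hub, and cut the list into $m$ clusters of $k$ rows. Counted with repetitions, these clusters contain at most $k+m$ hubs and at most $mD'Qdr$ other vertices. By (4), the total is at most $k+w(D'Q)^2r^w\le(1+\eta)k$. ∎

**Lemma 9.** *For every partition of $R$ into clusters of at most $2k$ rows, the rows of $\Phi$ can be covered by at most $\sum_C|V(C)|/|H|$ blocks and slabs in total.*

*Proof.* Apply Lemma 5(b) to a cluster $C$, with an arbitrary $B^*$. For a hub $g\in V(C)$, cover $C_g$ by the block $S(g)$ and by slabs. In a layer where $S(g)$ has a grid, choose the slabs by Lemma 6(c). In every other layer choose them by (5). This takes at most $|V(C_g)\setminus V(S(g))|$ slabs. Summed over the hubs of $C$, the number of blocks and slabs is therefore at most $|V(C)|$.

For a fixed hub $g$, the sets $C_g$ of all clusters partition the rows of $\Phi$. We have thus built $|H|$ covers of $\Phi$, of total size at most $\sum_C|V(C)|$. Take the smallest. ∎

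**Lemma 10.** *If the rows of $\Phi$ can be covered by at most $(T-1)|U|J$ blocks and slabs in total, then some labeling satisfies at least a fraction $\eta^5/4$ of the edges.*

*Proof.* Let $\mathcal A_v$ be the family of parts of $\Pi_v$ used by the blocks of the cover. Let $\mathcal Z_v$ be the family of its slabs in $\Pi_v$. Then

$$\sum_v(|\mathcal A_v|+|\mathcal Z_v|)\le D'(T-1)|U|J=(T-1)M|W|.$$

So $|\mathcal A_v|+|\mathcal Z_v|\le TM$ for at least a fraction $1/T\ge\eta$ of the nodes $v$. For each of them, Lemma 7 gives a label $\lambda(v)$ with more than $\eta M$ parts in $\mathcal A_v$. Label the other nodes of $W$ arbitrarily.

For an edge $uv$, let $y_{uv}$ be the fraction of the $j\in[J]$ with $(\lambda(v),i_v(u),j)\in\mathcal A_v$. Then $0\le y_{uv}\le1$, and the average of $y_{uv}$ over the edges is at least $\eta^2$.

Let $x_uJ$ be the number of blocks of the cover with first coordinate $u$. Choose one of them uniformly at random and give $u$ its label. If there is none, label $u$ arbitrarily. When $x_u>0$, the edge $uv$ is satisfied with probability at least $y_{uv}/x_u$. When $x_u=0$, we have $y_{uv}=0$.

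The average of $x_u$ is at most $T\le1/\eta$. So at most a fraction $\eta^2/2$ of the edges have $x_u>2/\eta^3$. Discarding these edges, the expected fraction of satisfied edges is at least $(\eta^2/2)(\eta^3/2)$. ∎

**Theorem 11.** *There is an absolute constant $K$ such that, for every $w\ge2$ and every fixed $k\ge k_0(w)$, it is NP-hard to approximate $k$-ABP$(w)$ within $(1-1/w)\ln k-K\ln\ln k$. This holds even for one-hot encodings of tables with $w$ columns and distinct rows.*

*Proof.* If all edges can be satisfied, then Lemma 8 and (1) give a solution of cost at most $(1+\eta)kZ$.

Suppose that no labeling satisfies more than a fraction $\eta^5/5$ of the edges. Take an optimal solution as in Proposition 1. Lemmas 9 and 10 give $\sum_C|V(C)|>(T-1)Z$. There are at most $Zm/k$ clusters, and $wm\le k$ by (4). By (1), the cost is at least

$$k\sum_C(|V(C)|-w)\ >\ k(T-1)Z-wmZ\ \ge\ (T-2)kZ.$$

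The ratio between the two cases exceeds $(T-2)/(1+\eta)\ge T-3$. The theorem follows from (4) and Proposition 2. ∎

## 5 Approximability of $k$-ABP$(w,b)$

This section shows that the constant $1-1/w$ in Theorem 11 cannot be increased unless P = NP, even when $b$ unrestricted columns are added. We first note that the assumption $w\ge2$ is necessary.

**Proposition 12.** *For fixed $k$ and $b$, the problem $k$-ABP$(1,b)$ can be solved in polynomial time.*

*Proof.* The *class* of a row is its 1 outside the designated columns, or *null* if it has none. Consider a nonempty set of fewer than $2k$ rows of one class. Its *shape* is the multiset of its restrictions to the designated columns, together with a bit telling whether the class is null. The number of shapes is constant.

Price a union of such sets as if its non-null sets had pairwise different classes. The price depends only on the shapes and is at least the cost. It equals the cost when a cluster is split into its classes. So the optimum is the least total price over all ways to cut the classes into such sets and to assemble these into clusters of $k$ to $2k-1$ rows.

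There are polynomially many vectors of shape counts. Dynamic programming, first within each class and then across classes, finds those that can be obtained. A second dynamic program, removing one cluster at a time, finds the least price of each vector. ∎

From now on let $w\ge1$ and $\omega=w+b$. A *group* is a maximal set of identical rows. It is *small* if it has fewer than $k$ rows. Every other group is made a cluster of cost 0.

For a set $A$ of small groups, let $m(A)$ be its total number of rows and $v(A)$ its number of vertices. Thus $v(A)\le\omega|A|$. Define

$$\varphi_v(j)=\sum_{i=1}^j\min(\omega,v/i).$$

We solve the following linear program. It has a variable $x_A\ge0$ for each nonempty set $A$ of at most $2k$ small groups.

$$\text{minimize }\sum_Ax_A\big(k\,\varphi_{v(A)}(|A|)+m(A)v(A)\big)\quad\text{subject to }\sum_{A\ni t}x_A=1\text{ for each small group }t.$$

Let LP be its value, and let OPT be the optimal cost of the instance.

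**Lemma 13.** $\mathrm{LP}\le\big((1-1/w)\ln k+O(\omega^2)\big)\,\mathrm{OPT}$.

*Proof.* Take an optimal solution as in Proposition 1. Assign each small group to a cluster that contains one of its rows and has least $|V(C)|$ among such clusters. Let $A_C$ be the set of groups assigned to $C$. The nonempty sets $A_C$ form a feasible solution of the program.

A cluster that meets a small group has $s(C)\ge1$, so $|V(C)|\le(\omega+1)s(C)$ by (1). Charging each row to its own cluster gives

$$\sum_Cm(A_C)v(A_C)\le(\omega+1)\,\mathrm{OPT}.$$

Now fix $C$ with $A_C\ne\emptyset$. Let $s=s(C)$ and $v=|V(C)|$, and let $j$ be the number of distinct rows of $C$. Then $1\le v\le\omega j$. Comparing the sum with an integral,

$$\varphi_{v(A_C)}(|A_C|)\le\varphi_v(j)\le v\Big(1+\ln\frac{\omega j}{v}\Big)\le(s+\omega)\Big(1+\ln\frac{\omega j}{v}\Big).$$

We bound the logarithm in two ways. By (2) and $j<2k$,

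$$\frac jv\le\frac{2j}{s+1}\le2^{b+1}j^{1-1/w}\le2^{b+2}k^{1-1/w}.$$

Hence $1+\ln(\omega j/v)\le(1-1/w)\ln k+O(\omega)$. Also by (2), $\ln j\le\omega s$, so $1+\ln(\omega j/v)=O(\omega s)$. Using the first bound for the term $s$ and the second for the term $\omega$, we get

$$k\,\varphi_v(j)\le ks\big((1-1/w)\ln k+O(\omega^2)\big).$$

Since $ks\le c(C)$, summing over the clusters proves the lemma. ∎

**Lemma 14.** *We can compute in polynomial time a partition $\mathcal F$ of the small groups with $\sum_{F\in\mathcal F}(k+m(F))\,v(F)\le\mathrm{LP}$.*

*Proof.* Let $x$ be an optimal solution of the program. For a set $Y$ of small groups, put

$$\Psi(Y)=\sum_Ax_A\big(k\,\varphi_{v(A)}(|A\cap Y|)+m(A\cap Y)v(A)\big).$$

Then $\Psi(\emptyset)=0$, and $\Psi(Y)=\mathrm{LP}$ when $Y$ contains all small groups.

The increments of $\varphi_v$ are nonincreasing. So if $|A\cap Y|=j\ge1$, removing $j'$ of these groups lowers $\varphi_{v(A)}$ by at least $j'\min(\omega,v(A)/j)$. The sets containing a given group have total weight 1. Therefore

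$$\sum_{A'}x_{A'}\big(\Psi(Y)-\Psi(Y\setminus A')\big)\ \ge\ \sum_Ax_A\big(k\min(\omega|A\cap Y|,v(A))+m(A\cap Y)v(A)\big).$$

The right side is at least $\sum_Ax_A\,(k+m(A\cap Y))\,v(A\cap Y)$. Sets disjoint from $Y$ contribute 0 to all these sums. Hence, if $Y\ne\emptyset$, some nonempty $F=A\cap Y$ satisfies

$$(k+m(F))\,v(F)\le\Psi(Y)-\Psi(Y\setminus F).$$

Start with all small groups, and repeatedly remove such a set $F$ and add it to $\mathcal F$. The inequalities telescope. ∎

**Theorem 15.** *For all fixed $k$, $w\ge1$ and $b\ge0$, the problem $k$-ABP$(w,b)$ has a polynomial-time approximation algorithm with factor $(1-1/w)\ln k+O((w+b)^2)$, where the constant is absolute.*

*Proof.* List the sets of $\mathcal F$ by nonincreasing $m(F)$. Add them in this order to a current cluster, and close the cluster as soon as it has at least $k$ rows. A closed cluster has fewer than $k+m(F)$ rows for every set $F$ in it. Its number of vertices is at most the sum of the numbers $v(F)$. By Lemma 14, the closed clusters cost at most LP in total.

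Fewer than $k$ rows remain. Split the existing clusters as in Proposition 1, and add the remaining rows to one of them. That cluster has fewer than $3k$ rows, so it costs at most $9\omega k^2$.

If $\mathrm{OPT}>9\omega k^2$, this adds at most 1 to the factor of Lemma 13. To handle the other case, we also enumerate all ways of forming clusters from at most $9\omega k^2$ rows, and check whether the other rows can be clustered at cost 0. This takes polynomial time and finds an optimal solution whenever $\mathrm{OPT}\le9\omega k^2$. We return the best solution found. ∎

**Remark 16.** Both theorems apply to tables with $w$ columns over an arbitrary alphabet under the following generalization cost, an unnormalized form of the loss metric of [16]. Each entry is replaced by the set of values that its column takes in its cluster, at cost one for each added value. In terms of the one-hot encoding, this replaces $s(C)$ by $|V(C)|-w$. This function is monotone, vanishes exactly on sets of identical rows, and satisfies (1) and (2) with $b=0$. The proofs of Theorems 11 and 15 use nothing else about $s$. So for fixed $w\ge2$ and large fixed $k$, the best polynomial-time factor is again $(1-1/w)\ln k\pm O(\ln\ln k)$, unless P = NP.
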